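# Faster than the Teacher: Provable Speed-ups and a Sharp Delusion Threshold for Algorithm Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm distillation trains a sequence model on the learning histories of a reinforcement learning algorithm. In experiments, the resulting student learns faster than its teacher when the histories are *thinned*, by subsampling episodes or by logging one of many parallel actors. Existing guarantees do not cover this practice. Thinned actions depend on data that the student never sees, and imitating such actions is known to cause self-delusion.

This paper proves that the speed-up is real and quantifies its failure. First, on finite identifiable families of episodic environments, a small-step teacher can be accelerated by a factor inversely proportional to its step size. On bandits, distilling exponential weights gives the optimal $O(\log T)$ regret for finite priors, and sublinear regret for every prior. Second, thinning an efficient teacher can destroy its efficiency. In a two-environment Gaussian bandit, keeping a fraction $\rho$ of the episodes of Thompson sampling turns regret $O(\log T)$ into $T^{\min\{1,\,2-2\rho\}+o(1)}$, even with unlimited training data. We find the exact exponent for general outcome distributions and extend the lower bound to a Gaussian prior.

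## 1 Introduction

Algorithm distillation (Laskin et al., 2022) is a basic method for in-context reinforcement learning. A *teacher* algorithm is run on many tasks, and a sequence model is trained to predict its actions. The model, called the *student*, is then deployed as a learning algorithm.

A main finding of Laskin et al. is that the student can need far fewer episodes than its teacher. They obtain this by training on the stream of a single actor of a distributed teacher, or on a subsampled history.

Theory has not accounted for this finding. Lin, Bai and Mei (2023) prove that the student matches its teacher when each logged action is drawn from the logged past alone. Thinning violates this condition, since the actions then reveal what the teacher learned in the missing episodes. A model trained on such data treats its own actions as evidence about the environment, and it can lock onto a wrong answer (Ortega et al., 2021). The experiments and the causal argument thus point in opposite directions, which leaves the following question open:

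<div align="center"><i>When does a student trained on thinned histories outrun its teacher, and what does thinning cost when it does not?</i></div>

Our approach builds on two ideas of Lin et al. Supervised pretraining learns a conditional expectation of a better-informed expert, and a distribution ratio transfers probabilities between algorithms. We take the expert to be the teacher together with its unlogged data, and we follow the conditional expectation along the student's own trajectory. The result depends on whether the student learns the environment from real observations before it is persuaded by its own actions.

**Summary of contributions and paper outline**

- We model distillation from thinned histories (Section 2). For finite priors, the distribution ratio from the log to the student is bounded independently of the horizon (Lemma 2).
- We prove that the student inherits the accelerated learning curve of any sufficiently slow teacher on a finite identifiable family, with a finite-sample guarantee (Sections 3.1 and 3.2).
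- For exponential weights with step size $\beta$, we prove upper and lower regret bounds of the form $1/\beta+Te^{-\Theta(1/\beta)}$ (Section 3.2). We also obtain sublinear regret with no assumption on the prior (Section 3.3).
- For a Thompson sampling teacher, we determine the student's exact regret exponent and the threshold at which its regret becomes linear (Section 4).

### 1.1 Related work

**In-context reinforcement learning.** Lee et al. (2023) show that predicting optimal actions yields posterior sampling. Lin et al. (2023), the closest work to ours, treat general experts and give finite-sample bounds. In both papers the labels may use hidden information, but the actions in the context may not. To our knowledge, no earlier regret bound covers a student trained on thinned learning histories.

**Imitation under confounding.** Ortega et al. (2021) describe self-delusion and remark that informative observations should limit it. Kumor et al. (2021) give graphical conditions for imitability. Swamy et al. (2022) separate on-policy from off-policy imitation and observe phase transitions in simulations with a stationary expert. Vuorio et al. (2022) remove confounding with a latent-variable model. We analyze unmodified next-action prediction, with a demonstrator that is itself learning, and obtain rates on both sides of a transition.

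**Fragility of bandit algorithms.** Misspecified rewards (Fan and Glynn, 2021) and approximate inference (Phan et al., 2019) can give efficient bandit algorithms polynomial or linear regret. In our lower bounds, the prior is correct and the student's inference is exact for its training distribution.

**Techniques.** Proposition 4 uses the likelihood analysis of behavior cloning in Foster et al. (2024). Lemma 2 exchanges the factors of two interactive processes, as in the cut-and-paste lemma of Bar-Yossef et al. (2004). It is also related to the inverse-posterior martingale of Liu and Li (2015). We use standard arguments for exponential weights (Auer et al., 2002), change of environment (Lai and Robbins, 1985), and exponential tilting (Siegmund, 1976).

## 2 Framework for Distillation from Thinned Histories

An environment $\theta\sim\Lambda$ is played for $T$ episodes of $H$ steps. At each step the agent takes an action $a$ and receives an observation $o$, which includes the reward. The observation has law $\nu_\theta(o\mid h,a)$, which depends on the history $h$ only through the current episode.

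An algorithm is a kernel $\pi(a\mid h)$. We write $\pi(h)$ and $\nu_\theta(h)$ for the products of the action factors and of the observation factors along $h$. The products after a prefix $g$ are $\pi(h\mid g)$ and $\nu_\theta(h\mid g)$. Running $\pi$ in $\theta$ produces the law $\pi\nu_\theta$.

**Distribution of thinned logs.** The teacher may play many more than $T$ episodes. A rule independent of its run selects $T$ of them, which form the *log*. Given $\theta$, the log has law
$$P_\theta=\pi_\theta\,\nu_\theta ,$$
where $\pi_\theta(a\mid h)$ is the law of the next logged action given $\theta$ and the logged past. This kernel depends on $\theta$ through the unlogged episodes. We write $P$ for the joint law of $\theta$ and the teacher's run.

**The student.** The minimizer of the population log-loss on actions is
$$\sigma(a\mid h)=\mathbb E_P[\pi_\theta(a\mid h)\mid h].\tag{1}$$
Let $f(o\mid h,a)=\mathbb E_P[\nu_\theta(o\mid h,a)\mid h,a]$, and extend all kernels arbitrarily to null histories. The student is trained on the law $P(h)=\sigma(h)f(h)$. When deployed, it generates
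$$Q_\theta=\sigma\,\nu_\theta .$$
We write $Q$ for the joint law of $\theta\sim\Lambda$ and $h\sim Q_\theta$.

**Regret.** Let $R_\theta(h)$ be the sum, over all steps, of the optimal value minus the optimal action value of the chosen action. Its mean is the usual expected regret. Define
$$\mathrm{Reg}_\theta(\sigma)=\mathbb E_{Q_\theta}R_\theta,\qquad \mathrm{Reg}_\theta(\mathrm{log})=\mathbb E_{P_\theta}R_\theta .$$
A subscript $\Lambda$ denotes the average over the prior. In Section 3, actions and observations are finite and episode returns lie in $[0,1]$, so $0\le R_\theta\le HT$.

## 3 Analysis of the Speed-up

### 3.1 Main result

**Definition 1 (Distribution ratio; Lin et al., 2023).** For laws $p$ and $q$, let $\mathcal R(p,q)=\mathbb E_p[p/q]=1+\chi^2(p\,\|\,q)$.

Between two arbitrary algorithms, this ratio can grow exponentially in $T$. From a log to its own student, it does not grow at all.

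**Lemma 2 (Horizon-free ratio).** *Let $\Lambda$ have finite support. For every teacher and every prefix $g$ with $P(\theta\mid g)>0$,*
$$\mathcal R\big(P_\theta(\cdot\mid g),\,Q_\theta(\cdot\mid g)\big)\le \frac1{P(\theta\mid g)} .$$

Once the student is confident and correct, it therefore follows the accelerated teacher for the rest of time, up to a small total variation error. Two assumptions bring it to that point. Fix an integer $m\le T$, and let $\mu_j$ be the random policy that the teacher uses in logged episode $j$.

**Assumption A (Slow start).** There is a fixed policy $\mu_0$ such that $e^{-\beta j}\mu_0\le\mu_j\le e^{\beta j}\mu_0$ pointwise for all $j\le m$.

**Assumption B (Identifiability).** The prior is uniform on $N$ environments. For any two of them, the laws $p,p'$ of one episode under $\mu_0$ satisfy $\sum\sqrt{pp'}\le e^{-\lambda}$, where $\lambda>0$.

Nothing is assumed about the teacher after logged episode $m$.

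**Theorem 3 (The student inherits the speed-up).** *Let Assumptions A and B hold, and set $B=H\beta m(m+1)$ and $\varepsilon=Ne^{B-\lambda m}$. For every $\theta$ and every event $E$,*
$$Q_\theta(E)\le e^{B}P_\theta(E)+\varepsilon .\tag{2}$$
*Moreover,*
$$\mathrm{Reg}_\theta(\sigma)\le\min\big\{e^B\,\mathrm{Reg}_\theta(\mathrm{log}),\ \ m+R^{>m}_\theta\big\}+HT\varepsilon .\tag{3}$$
*Here $R_\theta^{>m}$ is the largest conditional expected regret of the logged episodes after the $m$-th, given the first $m$.*

Lemma 2 and Theorem 3 are proved in Appendix C.1.

### 3.2 Implications in special cases

**Small step sizes.** Suppose the teacher starts from $\mu_0$ and changes each log-probability by at most $\eta$ per episode. Log one uniformly random episode from each block of $k$, so that $\beta=k\eta$. Take $m=\lceil\lambda^{-1}\log(3NHT)\rceil$, and suppose $m\le T$. For every $k\le 1/(\eta Hm(m+1))$, inequality (3) gives
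$$\frac{\mathrm{Reg}_\theta(\sigma)}{T}\le e\cdot\frac{\text{teacher's regret over }kT\text{ episodes}}{kT}+\frac1T .$$
Up to a constant factor in average regret, the student does in $T$ episodes what the teacher does in $kT$. The admissible $k$ grows like $1/\eta$.

**Finitely many logs.** The same distribution ratio controls the statistical error.

**Proposition 4 (Finite-sample guarantee).** *In the setting of Theorem 3, let $\Pi$ be a finite class of algorithms. Suppose some $\pi\in\Pi$ satisfies $\pi(h)\ge e^{-\varepsilon_{\rm real}}\sigma(h)$ for all $h$. Let $\hat\sigma\in\Pi$ maximize the action likelihood of $n$ independent logs. With probability at least $1-\delta$,*
$$\mathrm{Reg}_\Lambda(\hat\sigma)\le \mathrm{Reg}_\Lambda(\sigma)+2HT\left(\varepsilon+e^B\sqrt{\frac{2\log(|\Pi|/\delta)}{n}+\varepsilon_{\rm real}}\right).$$

The proof is in Appendix C.2. In the regime of the previous paragraph, $e^B\le e$.

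**Exponential weights with parallel actors.** Consider $K$-armed Bernoulli bandits with mean vectors $\theta\in[\frac14,\frac34]^K$. The teacher $\mathrm{EW}(\beta,k)$ starts from the uniform policy $\mu_1$. In round $j$, each of $k$ actors independently draws an arm from $\mu_j$. Let $\hat r_j(a)$ be the average reward of arm $a$ in that round, with $\hat r_j(a)=1$ if nobody drew it. The update is $\mu_{j+1}\propto\mu_je^{\beta\hat r_j}$, and the log is the stream of one actor.

Call $(\theta,\theta')$ a *confusing pair* if $\theta'$ has a unique optimal arm, and this arm has the same mean but is suboptimal under $\theta$.

**Theorem 5 (Regret of distilled exponential weights).** *Let $\Lambda$ be uniform on a finite set $\Theta$. There are constants $c,C>0$, depending only on $\Theta$, such that for $\beta\le c$ and $k\ge T$,*
$$\mathrm{Reg}_\Lambda(\sigma)\le C\big(1/\beta+Te^{-c/\beta}\big).$$
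*If $\Theta$ contains a confusing pair, then also*
$$\mathrm{Reg}_\Lambda(\sigma)\ge c\big(\min\{T,1/\beta\}+Te^{-C/\beta}\big),$$
*and every algorithm has Bayes regret $\Omega(\log T)$.*

The proof is in Appendix C.3. Taking $\beta=c/\log T$ gives regret $O(\log T)$. The teacher, by contrast, uses on the order of $k/\beta$ episodes before it moves appreciably from uniform play, and $k$ can be arbitrarily large.

### 3.3 Arbitrary priors

For a continuous prior, the posterior never concentrates on one point, so Lemma 2 does not apply. A speed-up still holds.

**Theorem 6 (Speed-up for every prior).** *Let $c_K=1/(48K^2+4)$, $T\ge2$, and $\beta=1/\lceil T^{1-c_K}\rceil$. There is $k_0(K,T)$ such that, for every $k\ge k_0$ and every prior on $[\frac14,\frac34]^K$, the student of $\mathrm{EW}(\beta,k)$ satisfies*
$$\mathrm{Reg}_\Lambda(\sigma)\le C_K\,T^{1-c_K}\log T,$$
*where $C_K$ depends only on $K$.*

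The proof, in Appendix C.4, shows that the divergence between deployment and training grows only polynomially in $\beta T$.

## 4 Distilling Thompson Sampling

The teachers of Section 3 use their data slowly. We now consider one that uses it efficiently.

### 4.1 The exact exponent for two environments

There are two equally likely environments and two arms. The *safe* arm is uninformative and is optimal when $\theta=0$. The *risky* arm is optimal when $\theta=1$, with a fixed gap $\Delta>0$.

A risky round produces a logged outcome $o\sim F_\theta$ and an unlogged outcome $z\sim F'_\theta$, independently given $\theta$. The teacher sees both and plays the risky arm with probability equal to its posterior for $\theta=1$. The log contains its actions and the outcomes $o$.

Let $\ell=dF_1/dF_0$ and $\ell'=dF_1'/dF_0'$. We assume both are positive and nonconstant, with finite moments of every real order. Define
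$$\kappa(\alpha)=\mathbb E_{F_1}[\ell^{-\alpha}]\;\mathbb E_{F_0'}[\ell'^{-\alpha}],\qquad \gamma=\max\{\alpha\in[0,1]:\kappa(\alpha)\le1\}.$$

**Theorem 7 (Exact regret exponent).** *The log has $\mathrm{Reg}_1(\mathrm{log})=O(\log T)$. However, $\gamma<1$ and*
$$\mathrm{Reg}_1(\sigma)=T^{\,1-\gamma+o(1)} .$$
*Moreover, $\gamma>0$ if and only if $\mathrm{KL}(F_1\|F_0)>\mathrm{KL}(F_0'\|F_1')$. If the reverse strict inequality holds, then $\mathrm{Reg}_1(\sigma)=\Theta(T)$.*

The proof is in Appendices D.1–D.3. The exponent has the following informal reading. While the student believes $\theta=0$, it imagines the missing outcomes as drawn from environment 0, although its real outcomes come from environment 1. The imagined teacher's log-odds then form a random walk with Cramér exponent $\gamma$. With probability about $T^{-\gamma}$, this walk reaches $-\log T$, and exploration stops for about $T$ rounds.

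**Gaussian rewards.** Suppose the teacher plays its chosen arm for $k$ episodes per round, and the log keeps $\rho k$ of them, where $0<\rho<1$. Let the risky rewards have unit variance, with means differing by $d$ between the environments. Then
$$\log\kappa(\alpha)=\tfrac12kd^2\,\alpha\,\big(\alpha-(2\rho-1)\big),\qquad\text{so}\qquad \mathrm{Reg}_1(\sigma)=T^{\min\{1,\,2-2\rho\}+o(1)} .$$
Dropping one episode in four costs about $\sqrt T$. Dropping more than half gives linear regret.

### 4.2 A Gaussian prior

Keep the same batches. Let the safe arm pay $0$, and let the risky rewards be $\mathcal N(\theta,1)$ with $\theta\sim\mathcal N(0,1)$. The teacher plays the risky arm with its posterior probability that $\theta>0$.

**Theorem 8 (Lower bound for a Gaussian prior).** *For every $\theta>0$,*
$$\mathrm{Reg}_\theta(\sigma)\ge T^{\min\{1,\,2-2\rho\}-o(1)} .$$
*The same bound holds for the Bayes regret.*

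The proof is in Appendix D.4.

## 5 Conclusions

Next-action prediction on thinned histories can produce an algorithm that is arbitrarily faster than its teacher, and it can reach the optimal regret order. The teacher must start slowly enough for real observations to inform the student first. For Thompson sampling, removing any fixed fraction of the data can cost a power of $T$, which we identified exactly for two environments. Appendix A discusses what remains open.

## Appendix A. Limitations and discussion

**The student.** Apart from Proposition 4, the results concern the population minimizer with access to its whole history. We do not study truncated contexts, optimization, or the size of a transformer that represents (1).

**Sharpness.** We do not characterize every pair of teacher and prior. The exponent in Theorem 6 is not optimized, and $k_0$ is not quantified. Theorem 7 is two-sided in environment 1, so it gives only a lower bound on Bayes regret. We have not proved an upper bound matching Theorem 8.

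## Appendix B. Technical preliminaries

We use three standard facts.

**(F1)** If $\mathcal R=\mathcal R(p,q)$, then $\mathrm{TV}(p,q)\le\sqrt{\mathcal R-1}$, and $(\mathbb E_p\Xi)^2\le\mathcal R\,\mathbb E_q\Xi$ for any $\Xi\in[0,1]$. Both follow from Cauchy–Schwarz.

**(F2)** (Donsker–Varadhan) $\mathbb E_qX\le \mathrm{KL}(q\|p)+\log\mathbb E_pe^X$.

**(F3)** If $\log(p/q)$ lies in an interval of length $r$, then $\mathrm{KL}(p\|q)\le r^2/8$, by Hoeffding's lemma. For $x,y\in[\frac14,\frac34]$, we have $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$.

## Appendix C. Proofs in Section 3

### C.1 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** By Bayes' rule,
$$P(\theta\mid g)\,P_\theta(h\mid g)\le P(h\mid g)=\sigma(h\mid g)f(h\mid g).$$
The environment factors cancel in $P_\theta/Q_\theta$. Summing over the support of $P_\theta(\cdot\mid g)$ gives
$$\mathcal R=\sum_hP_\theta(h\mid g)\frac{\pi_\theta(h\mid g)}{\sigma(h\mid g)}\le\frac1{P(\theta\mid g)}\sum_h\pi_\theta(h\mid g)f(h\mid g).$$
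The last sum is at most 1, because $\pi_\theta f$ is the law of $\pi_\theta$ interacting with the observation kernel $f$. ∎

**Proof of Theorem 3.** In episode $j\le m$, both $\pi_\theta(\cdot\mid h)$ and $\sigma(\cdot\mid h)$ are averages of $\mu_j$. They are therefore within a factor $e^{\beta j}$ of $\mu_0$.

By induction on the steps, $P_\theta$, $Q_\theta$ and $\mu_0\nu_\theta$ have the same support on histories $g$ of $m$ episodes. On this support, $\pi_\theta(g)$ and $\sigma(g)$ are within a factor $e^{B/2}$ of $\mu_0(g)$.

Let $O(g)=1/P(\theta\mid g)-1=\sum_{\theta'\ne\theta}P_{\theta'}(g)/P_\theta(g)$. Since the square root is subadditive,
$$\mathbb E_{Q_\theta}\sqrt{O}\le\sum_{\theta'\ne\theta}\sum_g\sigma\sqrt{\frac{\pi_{\theta'}}{\pi_\theta}}\sqrt{\nu_\theta\nu_{\theta'}}\le e^B\sum_{\theta'\ne\theta}\sum_g\mu_0\sqrt{\nu_\theta\nu_{\theta'}}\le\varepsilon .$$
The last step uses Assumption B and the independence of episodes under $\mu_0$.

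Define the hybrid law $\tilde Q(h)=Q_\theta(g)P_\theta(h\mid g)$. Lemma 2 and (F1) give $\mathrm{TV}(Q_\theta,\tilde Q)\le\mathbb E_{Q_\theta}\sqrt O\le\varepsilon$. Also $\tilde Q/P_\theta=\sigma(g)/\pi_\theta(g)\le e^B$. This proves (2).

The regret under $\tilde Q$ is at most $e^B\mathrm{Reg}_\theta(\mathrm{log})$, and also at most $m+R_\theta^{>m}$. Since $R_\theta\in[0,HT]$, inequality (3) follows. ∎

### C.2 Proof of Proposition 4

Let $D_\pi^2=\sum_h(\sqrt{\pi f}-\sqrt{\sigma f})^2$. Then $\mathbb E_P\sqrt{\pi(h)/\sigma(h)}=1-D_\pi^2/2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\prod_{i=1}^n\sqrt{\pi(h_i)/\sigma(h_i)}\le(|\Pi|/\delta)\,e^{-nD_\pi^2/2}\qquad\text{for all }\pi\in\Pi .$$
For $\pi=\hat\sigma$, the left side is at least $e^{-n\varepsilon_{\rm real}/2}$. Hence $\mathrm{TV}(\hat\sigma f,\sigma f)\le D_{\hat\sigma}\le\zeta$, where $\zeta$ is the square root in the statement.

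Put $\bar\nu(h)=\mathbb E_\Lambda\nu_\theta(h)$ and $E=\{\bar\nu>2e^Bf\}$. Then $P(E)\le Q(E)/(2e^B)$. Averaging (2) over $\theta$ therefore gives $Q(E)\le2\varepsilon$.

The total variation distance between the laws of $(\theta,h)$ under the two students is
$$\sum_h\bar\nu\,(\sigma-\hat\sigma)_+\le Q(E)+2e^B\sum_hf\,(\sigma-\hat\sigma)_+\le2\varepsilon+2e^B\zeta .$$
Multiplying by $HT$ completes the proof. ∎

### C.3 Proof of Theorem 5

**Regret of the log.** Fix $\theta$ and an optimal arm $a^*$, and condition on the teacher's full past before round $j$. Let $r_j$ be the expected gap under $\mu_j$, and let $n_a\sim\mathrm{Bin}(k,\mu_j(a))$ count the draws of arm $a$. Then
$$0\le\mathbb E\hat r_j(a)-\theta(a)\le(1-\mu_j(a))^k,\qquad \mathbb E(\hat r_j(a)-\theta(a))^2\le\mathbb E\frac1{n_a+1}\le\frac1{k\mu_j(a)} .\tag{4}$$
For $x(a)=\hat r_j(a)-\theta(a^*)\in[-1,1]$, these bounds imply
$$\mathbb Ex(a^*)\ge0,\qquad\mathbb E\langle\mu_j,x\rangle\le-r_j+K/k,\qquad\mathbb E\langle\mu_j,x^2\rangle\le2r_j+2K/k .$$
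Using $e^y\le1+y+y^2$ for $|y|\le1$, we get, for $\beta\le1/4$,
$$\mathbb E\log\frac{\mu_{j+1}(a^*)}{\mu_j(a^*)}\ge\mathbb E\big[\beta x(a^*)-\beta\langle\mu_j,x\rangle-\beta^2\langle\mu_j,x^2\rangle\big]\ge\frac\beta2\Big(r_j-\frac{3K}k\Big).$$
Summing and using $k\ge T$, the expected logged regret from round $j$ onward is at most
$$(2/\beta)\log(1/\mu_j(a^*))+3K .\tag{5}$$

**Upper bound.** Assumptions A and B hold with $\mu_0$ uniform and some $\lambda=\lambda(\Theta)>0$. Take $m=\lfloor\lambda/(2\beta)\rfloor-1$, which is positive for small $\beta$. If $m>T$, the claim is trivial.

Otherwise $\varepsilon\le Ne^{-\lambda m/2}$. Since $\mu_{m+1}(a^*)\ge e^{-\lambda/2}/K$, inequality (5) gives $R_\theta^{>m}\le C/\beta$. Now apply (3).

**Lower bound.** Let $(\theta,\theta')$ be a confusing pair, and let $a'$ be optimal in $\theta'$. During the first $1/\beta$ rounds, the student plays every arm with probability at least $1/(eK)$. This gives regret at least $c\min\{T,1/\beta\}$.

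By (5), the log in $\theta'$ has at most $n=C/\beta$ pulls of arms other than $a'$ in expectation. If $T<4n$, the first bound already implies the claim. Otherwise, let $E$ be the event of at most $2n$ such pulls, so $P_{\theta'}(E)\ge1/2$.

Lemma 2 with the empty prefix and (F1) give $Q_{\theta'}(E)\ge1/(4N)$. On $E$, we have $Q_\theta/Q_{\theta'}\ge3^{-2n}$, and the arm $a'$ is played at least $T/2$ times. Hence $\mathrm{Reg}_\theta(\sigma)\ge cT9^{-n}$.

Finally, consider any algorithm with $n\le T/4$ expected pulls of other arms in $\theta'$. The same change of environment shows that its Bayes regret is at least $c(n+T9^{-n})=\Omega(\log T)$. If $n>T/4$, its regret is linear. ∎

### C.4 Proof of Theorem 6

**Reduction to $k=\infty$.** Every $\mu_j$ is at least $e^{-\beta T}/K$. By (4), $\hat r_j\to\theta$ in probability as $k\to\infty$, uniformly in $\theta$. So $P_\theta$ converges uniformly to the law in which the action of round $t+1$ is drawn independently from
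$$\mu^\theta_t(a)\propto e^{\beta t\theta(a)} .$$
There are finitely many logs, and each has probability bounded below uniformly in $\theta$ and $k$. The student and its regret therefore converge uniformly over priors, and it suffices to treat the limit.

**Notation.** Put $t_0=1/\beta$, $\iota=\log(3KT)$, and $M_t^\theta=\sum_{s=0}^{t-1}\mu_s^\theta$. If $\Delta_a\le\frac12$ is the gap of arm $a$, then $e^{-\beta s\Delta_a}/K\le\mu_s^\theta(a)\le e^{-\beta s\Delta_a}$. Hence
$$M_t^\theta(a)\ge\frac{t\,\mu_t^\theta(a)}K,\qquad M_t^\theta(a)\ge\frac{\min\{t,t_0\}}{2K}.\tag{6}$$
Let $D_t$ be $\mathrm{KL}(Q\|P)$ for the pair $(\theta,h_t)$, where $h_t$ consists of $t$ rounds. Let $G_t\le D_t$ be the same divergence for $h_t$ alone.

By (1), the student's next action can be generated by drawing $\theta'\sim P(\cdot\mid h_t)$ and then $a\sim\mu_t^{\theta'}$. Below, $\mathbb E$ refers to $Q$ extended by this draw.

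**Step 1: the imagined environment is accurate.** We show that
$$\mathbb E\max_aM_t^{\theta'}(a)\,(\theta(a)-\theta'(a))^2\le9(G_t+\iota).\tag{7}$$
Let $n_a$ and $\hat\theta(a)$ be the counts and empirical means in $h_t$. For a mean vector $\vartheta$, define
$$Z(\vartheta)=\max_an_a(\hat\theta(a)-\vartheta(a))^2,\qquad Y(\vartheta)=\max_a\big(M_t^\vartheta(a)/2-n_a\big)_+ .$$
Under both $P$ and $Q$, Hoeffding's inequality with a union bound over arms and counts gives $\Pr(Z(\theta)>x)\le2KTe^{-2x}$. Thus $e^{Z(\theta)}$ has mean at most $3KT$ under both laws. In particular, $\mathbb EZ(\theta)\le\iota$.

Under $P_\theta$, we have $\mathbb E_{P_\theta}e^{-n_a}\le e^{-M_t^\theta(a)/2}$, so $\mathbb E_Pe^{Y(\theta)}\le1+K$.

The divergence of $(h_t,\theta')$ under $Q$ from $(h_t,\theta)$ under $P$ is exactly $G_t$. By (F2), both $\mathbb EZ(\theta')$ and $\mathbb EY(\theta')$ are at most $G_t+\iota$. The maximum in (7) is at most $4Z(\theta)+4Z(\theta')+Y(\theta')/2$, which proves (7).

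**Step 2: early rounds.** We have $D_0=D_1=0$. For $1\le t<t_0$, the chain rule, convexity, (F3), (6) and (7) give
$$D_{t+1}-D_t\le\mathbb E\,\mathrm{KL}(\mu_t^{\theta'}\|\mu_t^\theta)\le\tfrac12\beta^2t^2\,\mathbb E\|\theta-\theta'\|_\infty^2\le9K\beta^2t\,(D_t+\iota).$$
Therefore $G_{t_0}+\iota\le D_{t_0}+\iota\le e^{5K}\iota$.

**Step 3: later rounds.** The laws of the history under $P$ and $Q$ share the action kernel $\sigma$. Given $(h_t,a)$, their reward laws are mixtures of $\mathrm{Ber}(\theta'(a))$ and $\mathrm{Ber}(\theta(a))$, respectively. Joint convexity, (F3), (6) and (7) give
$$G_{t+1}-G_t\le\tfrac{16}3\,\mathbb E\sum_a\mu_t^{\theta'}(a)(\theta(a)-\theta'(a))^2\le\frac{48K^2}t(G_t+\iota).$$
Since $1+A/t\le(1+1/t)^A$ for $A\ge1$, we obtain $G_t+\iota\le e^{5K}\iota\,(\beta t)^{48K^2}$ for $t\ge t_0$.

**Step 4: regret.** The expected gap of $\mu_t^{\theta'}$ in $\theta'$ is at most $\log K/(\beta t)$. Its gap in $\theta$ is larger by at most $2\|\theta-\theta'\|_\infty$. For $t\ge t_0$, inequalities (6) and (7) with Step 3 yield
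$$\mathbb E\|\theta-\theta'\|_\infty^2\le18Ke^{5K}\iota\,\beta(\beta T)^{48K^2}\le18Ke^{5K}\iota\,T^{-3c_K}.$$
The total regret is thus at most $t_0+t_0(1+\log T)\log K+C_K\sqrt\iota\,T^{1-3c_K/2}$. ∎

## Appendix D. Proofs in Section 4

Constants $c,C>0$ may change between lines but never depend on $T$. We let the teacher run indefinitely, which does not affect the student in its first $T$ rounds.

### D.1 Beliefs of the teacher and the student

Let $L_t$ be the teacher's odds for $\theta=1$ before round $t$, and put $p_t=L_t/(1+L_t)$. Then $L_1=1$, and each risky round multiplies the odds by $\ell\ell'$. With $h$ the log before round $t$, define
$$b_t=P(\theta=1\mid h)=\mathbb E_P[p_t\mid h],\qquad q_t=P(\theta=1\mid h,\text{risky})=\frac{\mathbb E_P[p_t^2\mid h]}{b_t}\ge b_t .$$
By (1), the student plays the risky arm with probability $b_t$. So $\mathrm{Reg}_1(\sigma)=\Delta\sum_t\mathbb E_{Q_1}(1-b_t)$. Dropping the index $t$, its next belief is
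$$b^-=\frac{b(1-q)}{1-b}\ \text{ after a safe round},\qquad b^+=\frac{q\ell}{1-q+q\ell}\ \text{ after a risky round}.$$

**The function $\kappa$.** It is strictly convex, with $\kappa(0)=1$ and $\kappa(1)=\mathbb E_{F_0'}[1/\ell']>1$. Its derivative at zero is $\mathrm{KL}(F_0'\|F_1')-\mathrm{KL}(F_1\|F_0)$. This proves that $\gamma<1$, and it proves the criterion for $\gamma>0$.

**Regret of the log.** Suppose the teacher is fed i.i.d. pairs $(o,z)$ from any law with $M=\mathbb E[1/(\ell\ell')]<\infty$. Since $p_t/L_t\le1$, each round adds at most $M$ to $\mathbb E[1/L_t]$. By Jensen's inequality,
$$\mathbb E\log(1/L_{T+1})\le\log(1+MT).\tag{8}$$
In environment 0, the left side is a positive constant times the expected number of risky rounds. That number is therefore $O(\log T)$. In each round,
$$P(\theta=1,\text{safe})=\mathbb E_P[p_t(1-p_t)]=P(\theta=0,\text{risky}).$$
Hence $\mathrm{Reg}_1(\mathrm{log})=O(\log T)$.

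### D.2 Upper bound in Theorem 7

The bound is trivial if $\gamma=0$. Otherwise fix $0<\alpha<\gamma$, so that $\kappa(\alpha)<1$. In this subsection, $\mathbb E$ refers to $Q_1$. Define
$$\varphi(p)=\frac{(1-p)^{1+\alpha}}{p^{\alpha}},\qquad\Phi_t=\mathbb E_P[\varphi(p_t)\mid h],\qquad G_t=\mathbb E_P[p_t\varphi(p_t)\mid h],$$
and let $U_t=b_tq_t\sqrt{1-b_t}$.

We need two bounds on $G$:
$$G\le(b(1-q))^{1-\alpha}(1-b)^\alpha\le b^{1-\alpha}(1-b),\qquad G\ge b\,\varphi(q).\tag{9}$$
The first is Hölder's inequality applied to $p\varphi(p)=(p(1-p))^{1-\alpha}(1-p)^{2\alpha}$. The second is Jensen's inequality given a risky action. Here $\varphi$ is convex, being the perspective of $x^{1+\alpha}$ evaluated at $(1-p,p)$.

The proof rests on three claims.

- **Step 1.** For some $q_0\in(0,1)$, we have $\mathbb E[\Phi_{t+1}\mid h]\le\Phi_t-cG_t+CG_t\mathbf 1\{q_t>q_0\}$.
- **Step 2.** $\sum_t\mathbb EU_t\le C$.
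- **Step 3.** For every $\delta\in(0,\frac12)$, with $C$ independent of $\delta$,
$$\sum_{t\le T}\mathbb E[G_t\mathbf 1\{q_t>q_0\}]\le C\delta\sum_{t\le T}\mathbb EG_t+C/\delta .$$

Sum Step 1 over $t$ and apply Step 3 with a small constant $\delta$. This gives $\sum_t\mathbb EG_t\le C$ and $\sup_t\mathbb E\Phi_t\le C$.

Since $(1-p)^{1+\alpha}=\varphi^{1-\alpha}(p\varphi)^\alpha$, the inequalities of Jensen and Hölder give $(1-b)^{1+\alpha}\le\Phi^{1-\alpha}G^\alpha$. Treating $b\le\frac12$ and $b>\frac12$ separately, we get
$$1-b_t\le2\Phi_t^{1-\alpha}G_t^\alpha+4U_t .$$
Hölder's inequality and Step 2 now give $\sum_{t\le T}\mathbb E(1-b_t)\le CT^{1-\alpha}$. As $\alpha<\gamma$ is arbitrary, the upper bound follows.

**Proof of Step 1.** Note that $\Phi_t=\mathbb E_P[\mathbf 1\{\theta=0\}L_t^{-\alpha}\mid h]$. After a safe round, its value is $(\Phi-G)/(1-b)$. After a risky round, Bayes' rule gives the value
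$$\frac Gb\cdot\frac{\ell^{-\alpha}\,\mathbb E_{F_0'}[\ell'^{-\alpha}]}{1-q+q\ell}.$$
Therefore $\mathbb E[\Phi_{t+1}\mid h]=\Phi+(g(q)-1)G$, where
$$g(q)=\mathbb E_{F_0'}[\ell'^{-\alpha}]\ \mathbb E_{F_1}\frac{\ell^{-\alpha}}{1-q+q\ell}.$$
By convexity, $g(q)\le\kappa(\alpha)+q\,g(1)$, and $g(1)$ is finite. A sufficiently small $q_0$ proves the claim.

**Proof of Step 2.** The function $r(q)=\mathbb E_{F_1}(1-q+q\ell)^{-1/2}$ is convex, with $r(0)=1$ and $r(1)=\mathbb E_{F_0}\sqrt\ell<1$. So $r(q)\le1-cq$.

Since $b(1-q)+(1-b)(1-b^-)=1-b$, Cauchy–Schwarz gives
$$\begin{aligned}\mathbb E\big[\sqrt{1-b_{t+1}}\mid h\big]&=b\,r(q)\sqrt{1-q}+(1-b)\sqrt{1-b^-}\\&\le\sqrt{b\,r(q)^2+1-b}\,\sqrt{1-b}\ \le\ \sqrt{1-b}-cU/2 .\end{aligned}$$
Summing over $t$ proves the claim.

**Proof of Step 3.** Let $V_t=b_t^{1-\alpha}$. The harmonic–arithmetic mean inequality gives $b^+\le q(1+(1-q)\ell)$. Concavity gives $bq^{1-\alpha}+(1-b)(b^-)^{1-\alpha}\le V$. Together they imply
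$$\mathbb E[V_{t+1}\mid h]-V\le Cbq^{1-\alpha}(1-q)\le C(4\delta G+U/\delta).\tag{10}$$
For the last inequality, if $q\le\delta$, then (9) gives $G\ge bq^{-\alpha}/4$. If $q>\delta$, then $q^{-\alpha}\le1/\delta$ and $1-q\le\sqrt{1-b}$.

Choose $b_0>0$ with $b_0^\alpha+(1-q_0)^{1-\alpha}<1$. On the event $\{q>q_0,\ b\le b_0\}$, we have the stronger bound
$$\mathbb E[V_{t+1}\mid h]\le b+(b(1-q_0))^{1-\alpha}\le(1-c)V\le V-cG .$$
Use this bound on that event and (10) elsewhere, and sum over $t$. With Step 2, this proves the claim for rounds with $b\le b_0$.

On $\{q>q_0,\ b>b_0\}$, inequality (9) gives $G\le U/(b_0q_0)$, and Step 2 applies again. ∎

### D.3 Lower bound in Theorem 7

Fix $\alpha\in[0,1)$ with $\kappa(\alpha)\ge1$ and $\kappa'(\alpha)>0$. We show that
$$\mathbb E_{Q_1}(1-b_{T+1})\ge cT^{-\alpha}\qquad\text{for all }T\ge1 .\tag{11}$$
This suffices. If $\gamma>0$, take $\alpha=\gamma$. If $\kappa'(0)>0$, take $\alpha=0$. If $\kappa'(0)=0$, take $\alpha>0$ arbitrarily small.

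**Step 1: an exact change of measure.** Let $S$ be the law of the teacher's run when $o\sim F_1$ but $z\sim F_0'$. Its density with respect to the run in environment 0 is $\nu_1(h)/\nu_0(h)$. The log therefore has law $\pi_0\nu_1$ under $S$.

Bayes' rule reads $(1-b_{T+1})\,\sigma f=\frac12\pi_0\nu_0$. Multiplying by $\nu_1/f$ and integrating gives
$$\mathbb E_{Q_1}(1-b_{T+1})=\tfrac12\mathbb E_SW,\qquad W=\frac{\nu_0}f=\prod_{t\le T\text{ risky}}\frac1{1-q_t+q_t\ell(o_t)} .$$

**Step 2: tilting.** Obtain $S'$ from $S$ by reweighting each pair $(o,z)$ by $(\ell\ell')^{-\alpha}/\kappa(\alpha)$. Since $\kappa(\alpha)\ge1$, inequality (8) gives $\mathrm{KL}(S'\|S)\le\alpha\log(1+CT)$ over $T$ rounds.

Let $p_{(n)}$ and $q_{(n)}$ be the values of $p_t$ and $q_t$ at the $n$-th risky round, which occurs almost surely. By (F2) and $\log(1-q+q\ell)\le q\ell$,
$$\log\mathbb E_SW\ge-\alpha\log(1+CT)-C\sum_{n\ge1}\mathbb E_{S'}q_{(n)} .$$
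It remains to show that this series converges.

**Step 3: long waits reveal a small posterior.** Let $\mathcal F_n$ be generated by the log up to and including the $n$-th risky action. Then $q_{(n)}=\mathbb E_P[p_{(n)}\mid\mathcal F_n]$.

Given the teacher's past, the wait $\tau_n$ for this action is geometric with parameter $p_{(n)}$. Put
$$\Xi_n=\mathbf 1\{\tau_n>n^4\}\,P(p_{(n)}>n^{-2}\mid\mathcal F_n).$$
Then
$$q_{(n)}\le n^{-2}+\mathbf 1\{\tau_n\le n^4\}+\Xi_n .$$

Under $S'$, the increment $\xi=\log(\ell\ell')$ has mean $-\kappa'(\alpha)/\kappa(\alpha)<0$. So $\omega=\mathbb E_{S'}e^{\delta\xi}<1$ for some $\delta\in(0,1)$, and
$$S'(\tau_n\le n^4)\le\mathbb E_{S'}(n^4p_{(n)})^\delta\le n^{4\delta}\omega^{n-1}.$$

Finally, $\mathbb E_{P_0}\Xi_n\le2\mathbb E_P\Xi_n\le2(1-n^{-2})^{n^4}\le2e^{-n^2}$. Up to the $n$-th risky action, the full runs under $S'$ and $P_0$ share their action factors and differ in $n-1$ independent outcome pairs. Their distribution ratio is thus at most $C^n$. By (F1), $\mathbb E_{S'}\Xi_n\le(2C^ne^{-n^2})^{1/2}$.

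All three terms are summable, which proves (11). ∎

### D.4 Proof of Theorem 8

The batch averages are sufficient statistics. After rescaling by $\sqrt k$, the logged and unlogged averages are $o\sim\mathcal N(\theta,1/\rho)$ and $z\sim\mathcal N(\theta,1/(1-\rho))$.

After $i$ risky rounds, the teacher has precision $w_i=i+1/k$ and mean $m_i$, where $m_0=0$ and
$$w_im_i=w_{i-1}m_{i-1}+\rho o_i+(1-\rho)z_i .\tag{12}$$
Put $s=\sqrt{\log T}$. If $m_i=(y+o(1))s$ with $y<0$, the Gaussian tail shows that the teacher plays the risky arm with probability $T^{-w_iy^2/2+o(1)}$.

Fix $n$, and let $E$ be the event that the $n$-th risky round is followed by $T$ safe rounds. On $E$, at least $T-n$ of the first $T$ rounds are safe. We bound $Q_\theta(E)=\mathbb E_P[\mathbf 1_E\,\nu_\theta/f]$ from below.

**Step 1: a target path.** Fix $a\in(\frac12,1)$ with $u:=a-1+\rho\ge0$, and note that $u<1$. Set $y_0=0$ and $y_i=-Aw_i^{a-1}$, where $A>0$ is chosen so that $w_ny_n^2/2=1+1/n$. Let $x_i=uy_{i-1}$. Define $\zeta_i$ so that $(y_i,x_i,\zeta_i)$ satisfies (12) in place of $(m_i,o_i,z_i)$.

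Take $\epsilon>0$ with $y_i+\epsilon<x_{i+1}$ for $1\le i<n$. Choose $r_i$ strictly between $w_i(y_i+\epsilon)^2/2$ and $w_iy_i^2/2$. Let $E'\subset E$ impose two further conditions:

- $|o_i-x_is|\le1$ and $|z_i-\zeta_is|\le1$ for all $i\le n$;
- for $1\le i<n$, the wait after the $i$-th risky round exceeds $T^{r_i}$.

Given outcomes in these ranges, all waiting conditions, including the one defining $E$, hold with probability $1-o(1)$. Factoring the Gaussian density of the outcomes gives
$$P(E')=T^{-\sum_i(I_i+J_i)+o(1)},\qquad I_i=\frac{(x_i-y_{i-1})^2}{2v_i},\qquad J_i\le\frac{1-\rho}2(\zeta_i-\tilde y_i)^2 .$$
Here $v_i=1/\rho+1/w_{i-1}$ and $\tilde y_i=(w_{i-1}y_{i-1}+\rho x_i)/(w_{i-1}+\rho)$. The term $J_i$ comes from the law of $z_i$ given the past and $o_i$, whose variance is at least $1/(1-\rho)$.

**Step 2: the student's predictive density.** With $\mathcal F_i$ as in Appendix D.3, the $i$-th factor of $f$ averages the $\mathcal N(m_{i-1},v_i)$ density over $P(m_{i-1}\in\cdot\mid\mathcal F_i)$. For $i=1$, it equals $T^{-I_1+o(1)}$ on $E'$.

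Let $i\ge2$. By the choice of $r_{i-1}$, the $P$-probability that $m_{i-1}>(y_{i-1}+\epsilon)s$ and the following wait exceeds $T^{r_{i-1}}$ is at most $e^{-T^c}$, for large $T$. By Markov's inequality, we may remove from $E'$ a set of probability at most $ne^{-T^c/2}$ so that, on the remainder,
$$P\big(m_{i-1}>(y_{i-1}+\epsilon)s\mid\mathcal F_i\big)\le e^{-T^c/2}\qquad\text{for }2\le i\le n .$$
Since $x_i>y_{i-1}+\epsilon$, the $i$-th factor of $f$ is then at most $T^{-I_i+O(\epsilon)+o(1)}$.

The $i$-th factor of $\nu_\theta$ is $T^{-\rho x_i^2/2+o(1)}$. The terms $I_i$ cancel, and letting $\epsilon\to0$ gives
$$Q_\theta(E)\ge T^{-\Gamma_n-o(1)},\qquad\Gamma_n=\frac12\sum_{i\le n}\big[\rho x_i^2+(1-\rho)(\zeta_i-\tilde y_i)^2\big].$$

**Step 3: the exponent.** As $i\to\infty$, we have $w_iy_i-w_{i-1}y_{i-1}=(a+o(1))y_i$, while $x_i=(u+o(1))y_i$ and $\tilde y_i=(1+o(1))y_i$. These ratios do not depend on $A$.

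Since $a-\rho u=(1-\rho)(1+u)$, equation (12) gives $\zeta_i=(1+u+o(1))y_i$. The $i$-th summand of $\Gamma_n$ is therefore $(u^2+o(1))y_i^2$. Using $\sum_{i\le n}w_i^{2a-2}\sim w_n^{2a-1}/(2a-1)$, we obtain
$$\lim_{n\to\infty}\Gamma_n=\frac{(a-1+\rho)^2}{2a-1}.$$

For $\rho>\frac12$, the choice $a=\rho$ gives $2\rho-1$. For $\rho<\frac12$, the choice $a=1-\rho$ gives $0$. For $\rho=\frac12$, letting $a\downarrow\frac12$ gives $0$.

Since $\mathrm{Reg}_\theta(\sigma)\ge c(T-n)Q_\theta(E)$, the first claim follows. All estimates are uniform over $\theta\in[1,2]$, which gives the bound on the Bayes regret. ∎
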